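# The Exact Price of Corralling Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A master that combines several bandit algorithms takes feedback away from each of them. Agarwal, Luo, Neyshabur and Schapire (2017) showed how to limit the damage when the base algorithms satisfy a stability condition. We determine which regret guarantees are possible under that condition.

When the base regrets lie between $\sqrt T$ and $T$ and the stability exponents are below one, we find the Pareto frontier with its exact leading constant. For arbitrary horizons, numbers of base algorithms and stability parameters, known or unknown, we find the frontier up to a universal constant, with no logarithmic gap. The upper bounds come from one master, whose regularizer becomes linear above the smallest probability used so far. The lower bounds hold for every learner.

As applications, we improve earlier bounds for $M$ unequal base algorithms by a factor as large as $\sqrt M$, and we identify two logarithmic factors that cannot be removed.

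## 1 Introduction

We consider a master that has $M$ bandit algorithms at its disposal and follows one of them in each of $T$ rounds. It should do nearly as well as each of them would have done alone.

For example, a service might run one recommender with a rich policy class alongside many simple ones. The rich recommender needs much more feedback than the others, and each round spent on it is a possible loss against them. Which combinations of guarantees can the service offer?

Agarwal et al. (2017) call a base algorithm $(\alpha,R)$-stable if its regret is at most $R\,\mathbb E[\rho^\alpha]$, where $1/\rho$ is the smallest probability with which it is ever followed. Their main theorem bounds the regret of their master, CORRAL, by

$$O\Big(\frac{M\ln T}{\eta}+T\eta\Big)-\frac{\mathbb E[\rho]}{40\eta\ln T}+R\,\mathbb E[\rho^\alpha],\tag{1}$$

where $\eta$ is a learning rate and $\rho$ is tracked by doubling. The negative term compensates a base algorithm for the feedback it has lost.

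The closest later work is the hedged FTRL master of Foster et al. (2020). It produces the negative term by biasing the losses, and for a common pair $(\alpha,R)$ its regret is of order $\sqrt{MT}+M^\alpha R/(1-\alpha)$. Marinov and Zimmert (2021) extend it to unequal $R_i$ with $\alpha=1/2$. For any $C>0$, their regret against base algorithm $i$ is at most

$$2\max\{C,\;R_i^2/(CT)\}\sqrt{MT}+\sqrt{2MT}.\tag{2}$$

Their lower bounds, and those of Pacchiano et al. (2020), show that some trade-off among the base algorithms is unavoidable. Lattimore (2015) found this trade-off up to constants for fixed stochastic arms. Cutkosky et al. (2020) gave a sufficient condition of the same form, with logarithmic factors, for learning algorithms in stochastic environments. In other directions, Pacchiano et al. (2022) obtain high-probability bounds, and Luo et al. (2022) obtain logarithmic dependence on $M$ for certain linear bandits. None of these works identifies the achievable guarantees for general stable base algorithms.

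We identify them in Section 4. We first replace (1) by a bound in which each base algorithm receives a negative term of our choosing, at a price given by an explicit concave maximization. We then show that this price is asymptotically exact. Finally, we give a criterion that is necessary and sufficient, up to a universal constant, in every parameter regime. Section 5 contains applications.

The use of a negative term comes from CORRAL. We also use the Tsallis regularizer (Audibert and Bubeck, 2009; Abernethy et al., 2015), a shifted loss estimate as in Zimmert and Seldin (2021), and a potential that depends on the remaining time, as in Rakhlin et al. (2012). To our knowledge two ingredients are new. One is a regularizer that can be flattened during the run at no cost. The other is a matching adversary built from a gambler's ruin game. The following is a special case of our results.

**Theorem 1 (informal).** *Let $\alpha_1,\dots,\alpha_M<1$. For every positive probability vector $q$, there is a master whose regret against each $(\alpha_i,R_i)$-stable base algorithm $i$ is at most*

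$$\frac{R_i}{q_i^{\alpha_i}}+\sum_{j\ne i}\alpha_jR_j\int_0^{q_j}\frac{u^{-\alpha_j}}{1-u}\,du+O(\sqrt{MT}).$$

*If $\sqrt T\ll R_i\ll T$, no learner can improve all of these bounds by a factor $1-\varepsilon$.*

## 2 Formal Setup

We use the model of Agarwal et al. (2017), with a known horizon $T$. In round $t$ the environment chooses a loss function $f_t:\Theta\to[0,1]$, which may depend on earlier decisions. The learner simultaneously chooses $\theta_t\in\Theta$ and observes only $f_t(\theta_t)$. Side information may be revealed at the start of a round. Our masters simply forward it, so we omit it from the notation.

There are $M\ge2$ base algorithms. The $i$-th has decision space $\Theta_i\subseteq\Theta$ and proposes $\theta_t^i\in\Theta_i$ in round $t$. The regret of the master against it is

$$\mathrm{Reg}_i=\sup_{\theta\in\Theta_i}\mathbb E\Big[\sum_{t=1}^Tf_t(\theta_t)-f_t(\theta)\Big].$$

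Our masters always follow one of the proposals. Our lower bounds also cover learners that know the code of the base algorithms and may play any decision in $\Theta$. We write $\Delta$ for the probability simplex on $[M]$ and $e_i$ for its vertices.

## 3 Assumption and Algorithm

### 3.1 Stability and What a Master Can Promise

In an *importance-weighted run* of a base algorithm, each round starts with a probability $p_t\in(0,1]$ that may depend arbitrarily on the past. With probability $p_t$ the proposal is executed, and the algorithm observes its loss divided by $p_t$. Otherwise an arbitrary decision is executed, and the algorithm observes $0$. Let $\rho=\max_t1/p_t$.

**Definition (Agarwal et al., 2017).** For $\alpha\in(0,1]$ and $R\ge0$, base algorithm $i$ is *$(\alpha,R)$-stable* in an environment if every importance-weighted run in that environment satisfies

$$\sup_{\theta\in\Theta_i}\mathbb E\Big[\sum_{t=1}^Tf_t(\theta_t^i)-f_t(\theta)\Big]\le R\,\mathbb E[\rho^\alpha].$$

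The original definition has the weighted losses on the left, which gives the same expectation.

A *specification* $\mathcal S$ consists of nonempty sets $\mathcal S_1,\dots,\mathcal S_M$ of triples $(\alpha,R,B)$. We call $B$ the *target*. A master *meets* $\mathcal S$ if, for all base algorithms and environments, all $i$ and all $(\alpha,R,B)\in\mathcal S_i$,

$$\text{base algorithm $i$ is $(\alpha,R)$-stable}\quad\Longrightarrow\quad\mathrm{Reg}_i\le B.$$

One triple per base algorithm describes known stability parameters. Larger sets describe adaptation to unknown ones.

### 3.2 Our Algorithm

A *rebate* is a continuous nondecreasing function $g:[1,\infty)\to\mathbb R$ with $\int_0^1|g(1/u)|\,du<\infty$. It is the negative term that we want when a sampling probability has fallen to $1/\rho$. Define

$$H_g(q)=(1-q)\int_0^q\frac{g(1/u)}{(1-u)^2}\,du\quad(0\le q<1),\qquad H_g(1)=g(1).$$

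This is linear in $g$, and a constant $g\equiv b$ gives $H_g(q)=bq$.

**Lemma 2.** *The function $H_g$ is continuous and concave on $[0,1]$, and continuously differentiable on $(0,1)$. Its tangent at $m\in(0,1)$ is*

$$q\mapsto q\,g(1/m)+(1-q)\,G_g(m),\qquad G_g(m)=\int_0^m\frac{g(1/u)-g(1/m)}{(1-u)^2}\,du.$$

Let $H_g^m$ equal $H_g$ on $[0,m]$ and this tangent on $[m,1]$, with $H_g^1=H_g$. It is concave, and it satisfies $H_g^m(0)=0$ and $H_g^m(1)=g(1/m)$. Also put

$$N(q)=\sum_j\sqrt{q_j}-1,\qquad c_t=4\sqrt{T-t+1}+10.$$

> **Algorithm 1: Ratchet**
>
> **Input:** rebates $g_1,\dots,g_M$. Set $m_{0,j}=1$ for all $j$.
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t$ minimize over $\Delta$ the function
> $$F_t(q)=\Big\langle q,\sum_{r<t}z_r\Big\rangle-\sum_jH_{g_j}^{m_{t-1,j}}(q_j)-c_tN(q).$$
> 2. Set $m_{t,j}=\min\{m_{t-1,j},p_{t,j}\}$ for all $j$.
> 3. Collect the proposals, draw $i_t\sim p_t$, and play $\theta_t=\theta_t^{i_t}$.
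> 4. Send $f_t(\theta_t)\mathbf 1\{i_t=j\}/p_{t,j}$ to each base algorithm $j$.
> 5. Set $z_{t,j}=f_t(\theta_t)\big(\mathbf 1\{i_t=j\}/p_{t,j}-1\big)$ for all $j$.

Step 1 is a separable convex problem. Step 2 changes the objective, but it changes neither the value nor the gradient at the minimizer $p_t$, so it costs nothing in the analysis. Its effect is to lower the objective at the vertices of $\Delta$, and this produces the rebates.

## 4 Main Results

We begin with the replacement for (1). Let $\rho_i=\max_t1/p_{t,i}$. All proofs are in Appendix A.

**Theorem 3.** *For any rebates, base algorithms and environment, Ratchet satisfies, for every $i$,*

$$\mathbb E\Big[\sum_{t=1}^Tf_t(\theta_t)-f_t(\theta_t^i)\Big]\le V-\mathbb E[g_i(\rho_i)],$$

*where*

$$V=\max_{q\in\Delta}\Big\{\sum_jH_{g_j}(q_j)+(4\sqrt T+10)N(q)\Big\}.$$

*In particular, if base algorithm $i$ is $(\alpha,R)$-stable, then $\mathrm{Reg}_i\le V+\mathbb E[R\rho_i^\alpha-g_i(\rho_i)]$.*

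The first part of $V$ cannot be improved. Let $\mathcal S$ be a finite specification in which every $\alpha$ is less than $1$, and define

$$g_i(\rho)=\max_{(\alpha,R,B)\in\mathcal S_i}(R\rho^\alpha-B),\qquad\mathrm{val}(\mathcal S)=\max_{q\in\Delta}\sum_iH_{g_i}(q_i).\tag{3}$$

Let $\mathrm{exc}_T(\mathcal S)$ be the infimum of all $v\in\mathbb R$ such that some master meets $\mathcal S$ after $v$ is added to every target. Let $s\mathcal S$ be the specification with every $R$ and $B$ multiplied by $s>0$.

**Theorem 4.** *Let $\mathcal S$ be as above.*

*(a) For every $T$, $\ \mathrm{exc}_T(\mathcal S)\le\mathrm{val}(\mathcal S)+(4\sqrt T+10)\sqrt M$.*

*(b) If $s_T=o(T)$, then $\liminf_{T\to\infty}\mathrm{exc}_T(s_T\mathcal S)/s_T\ge\mathrm{val}(\mathcal S)$.*

*Hence $\mathrm{exc}_T(s_T\mathcal S)/s_T\to\mathrm{val}(\mathcal S)$ whenever $s_T=o(T)$ and $s_T/\sqrt T\to\infty$.*

For known parameters, this gives the formal version of Theorem 1.

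**Corollary 5.** *Fix $\alpha_i\in(0,1)$, $R_i>0$, and $q\in\Delta$ with positive entries. Put*

$$S_i(q)=R_iq_i^{-\alpha_i}+\sum_{j\ne i}\alpha_jR_j\int_0^{q_j}\frac{u^{-\alpha_j}}{1-u}\,du.$$

*Ratchet can ensure $\mathrm{Reg}_i\le S_i(q)+(4\sqrt T+10)\sqrt M$ for every $i$ that is $(\alpha_i,R_i)$-stable. For any $\varepsilon>0$, any $s_T=o(T)$ and all large $T$, no master meets the triples $(\alpha_i,\,s_TR_i,\,(1-\varepsilon)s_TS_i(q))$, $i\in[M]$.*

The proof shows that $q\mapsto\sum_iq'_iS_i(q)$ is minimized at $q=q'$. Thus the frontier is a proper scoring rule in the sense of Savage (1971): the master announces a forecast $q$ of which base algorithm it will be compared with, and its regret is the score of that forecast.

The next result covers all parameters, including $\alpha=1$, growing $M$, and base regrets of order $\sqrt T$ or less. Consider any specification, possibly infinite, whose targets are at least $1$. Let $X=\{T,T/2,T/4,\dots\}$, and let $\beta_j$ be the infimum of the targets in $\mathcal S_j$. With $\sup\emptyset=0$, define

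$$\psi_j(x)=\sup\big\{(R/x)^{1/\alpha}:(\alpha,R,B)\in\mathcal S_j,\ B<x\big\},$$

$$\tau_j=\frac T{\beta_j}\mathbf 1\{\beta_j<T\}+\sum_{x\in X}x\,\psi_j(x).$$

Here $\psi_j(x)$ is the sampling rate needed to keep the regret of base algorithm $j$ below $x$. The *toll* $\tau_j$ is what sampling $j$ costs against the other base algorithms. Call $\mathcal S$ *affordable* if

$$B\ge R+\sum_{j\ne i}\tau_j\qquad\text{for every $i$ and every $(\alpha,R,B)\in\mathcal S_i$ with $B<T$.}$$

**Theorem 6.** *For all $T$ and $M$, and every specification $\mathcal S$ with targets at least $1$:*

*(a) If $\mathcal S$ is affordable, then Ratchet with added exploration meets $\mathcal S$ with all targets multiplied by $32$.*

*(b) If some master meets $\mathcal S$, even only in oblivious environments, then $\mathcal S$ with all targets multiplied by $300$ is affordable.*

So whatever specification any master meets, ours meets it up to a universal constant. The criterion extends that of Lattimore (2015), which is the case of one triple per base algorithm with $R=0$.

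## 5 Applications

The calculations for this section are in Appendix B. Targets are at least $1$ throughout.

### 5.1 Known Stability Parameters

Let $B^\star$ be the infimum of the targets $B$ such that some master meets the triples $(\alpha,R_i,B)$, $i\in[M]$.

**Corollary 7.**

*(a) For $\alpha<1$,*

$$B^\star\le\frac1{1-\alpha}\Big(\sum_jR_j^{1/\alpha}\Big)^\alpha+(4\sqrt T+10)\sqrt M.$$

*For fixed $\alpha$, the minimum of this bound and $T$ is optimal up to a constant.*

*(b) If $\alpha=1/2$, $M$ is fixed, all $R_i=R$, and $\sqrt T\ll R\ll T$, then*

$$B^\star=(1+o(1))\Big(\sqrt M+(M-1)\operatorname{artanh}\frac1{\sqrt M}\Big)R.$$

*For $M=2$ the constant is $\sqrt2+\ln(1+\sqrt2)\approx2.296$.*

*(c) If $\alpha=1$ and all $R_i=R>0$, then*

$$B^\star=\Theta\Big(\min\Big\{T,\ \sqrt{MT}+MR\ln\Big(2+\frac T{MR}\Big)\Big\}\Big).$$

In the example from the introduction, take $\alpha=1/2$, $R_1=\sqrt{MT}$ and $R_2=\dots=R_M=\sqrt T$. Part (a) gives regret $O(\sqrt{MT})$ against every base algorithm. The bounds (1) and (2) give no better than order $M\sqrt T$ against the first, however they are tuned.

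Part (c) shows that the ideal bound $O(\mathrm{poly}(M)R)$ proposed by Agarwal et al. needs a logarithmic factor when $\alpha=1$. Two base algorithms with the same known $R=\sqrt T$ already force regret $\Theta(\sqrt T\ln T)$.

### 5.2 Unknown Stability Parameters

**Corollary 8.**

*(a) Fix $\eta>0$ and let $\beta=\sqrt{MT}+M\log_2(2T)/\eta$. A single master has regret at most*

$$32\Big(\beta+R^{\frac1{1-\alpha}}\eta^{\frac\alpha{1-\alpha}}\Big)$$

*against every $(\alpha,R)$-stable base algorithm with $\alpha<1$. Its regret is at most $32\beta$ if $\alpha=1$ and $R\le1/\eta$.*

*(b) Let $M\le T$. Suppose we require regret $\beta R^2/T$ against every $(1/2,R)$-stable base algorithm, for all $R\ge\sqrt T$ at once. The best possible $\beta$ is $\Theta\big(\sqrt{MT\ln(2+T/M)}\big)$.*

Part (a) recovers both special cases that Agarwal et al. derive from (1), without the term $T\eta$ and without logarithmic factors on the term involving $R$. In part (b), CORRAL gives $\beta=O(\sqrt{MT}\ln T)$, while knowing that $R=\sqrt T$ would allow regret $O(\sqrt{MT})$. The price of this form of adaptation is therefore the square root of a logarithm.

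## 6 Conclusion and Open Problems

We have characterized the guarantees that stability allows a master to offer. The characterization holds up to a universal constant in general, and it is asymptotically exact when the exponents are below one and the base regrets lie between $\sqrt T$ and $T$.

Two questions remain. The first is the exact constant when the base regrets are of order $\sqrt T$, where the two parts of $V$ are comparable. The second is whether oblivious environments allow a better leading constant. The proof of Theorem 4(b) uses an environment that reacts to the learner, as the model permits, and Theorem 6(b) limits the possible gain to a constant factor. Both lower bounds are worst-case over problems, so they do not exclude better results when the decision spaces share structure.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 2

Since $\int_0^m(1-u)^{-2}du=m/(1-m)$, direct calculation gives

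$$H_g(m)=m\,g(1/m)+(1-m)G_g(m),\qquad H_g'(m)=g(1/m)-G_g(m).$$

This is the tangent formula. For $q<1$, the tangent at $m$ exceeds $H_g(q)$ by

$$(1-q)\int_q^m\frac{g(1/u)-g(1/m)}{(1-u)^2}\,du.$$

Because $g$ is nondecreasing, this is nonnegative for either order of $q$ and $m$. So $H_g$ is concave.

Continuity at $0$ follows from integrability. As $q\to1$, the measure $(1-q)(1-u)^{-2}du$ on $(0,q)$ has mass $q\to1$, and its density tends to zero uniformly away from $u=1$. Hence $H_g(q)\to g(1)$. ∎

### A.2 Proof of Theorem 3

The Bregman divergence of $-N$ is

$$D(q,p)=\sum_j\frac{(\sqrt{q_j}-\sqrt{p_j})^2}{2\sqrt{p_j}}.$$

**Lemma 9.** *Let $p,q\in\Delta$, where $p$ has positive entries. Let $a>0$, and let $z\in\mathbb R^M$ have entries at least $-1$. Then*

$$N(q)\ge\tfrac12N(p)-2D(q,p),\qquad\langle q-p,z\rangle+(a+2)D(q,p)\ge-\frac2a\sum_jp_j^{3/2}z_j^2.$$

*Proof.* Write $y_j=\sqrt{p_j}$ and $d_j=\sqrt{q_j}-y_j$. Since $\sum_j(2y_jd_j+d_j^2)=0$,

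$$N(q)-N(p)=\sum_j(1-y_j)d_j-\frac12\sum_jd_j^2.$$

We have $(1-y_j)d_j\ge-y_j(1-y_j)^2/2-d_j^2/(2y_j)$. Also $\sum_jy_j(1-y_j)^2\le N(p)$ and $\frac12\sum_jd_j^2\le D(q,p)$. Together these give the first inequality.

In the second inequality, coordinate $j$ contributes

$$(2y_jd_j+d_j^2)z_j+\frac{(a+2)d_j^2}{2y_j}\ \ge\ 2y_jd_jz_j+\frac{a\,d_j^2}{2y_j}\ \ge\ -\frac{2y_j^3z_j^2}a.\qquad∎$$

We now prove the theorem. The argument uses only that the losses $\ell_{t,j}=f_t(\theta_t^j)\in[0,1]$ are fixed before $i_t$ is drawn. Let $\Phi_t=\min_\Delta F_t$ for $t\le T+1$, so that $\Phi_1=-V$.

The function $F_t$ is continuous and strictly convex, and its minimizer is interior. Indeed, move a fraction $\varepsilon$ of the way from a point with $q_j=0$ to the center of $\Delta$. The term $-c_t\sqrt{q_j}$ falls by order $\sqrt\varepsilon$, while the other terms rise by at most $O(\varepsilon)$ by convexity. It follows that $\langle\nabla F_t(p_t),q-p_t\rangle=0$ for all $q\in\Delta$.

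Let $\tilde F_t$ be $F_t$ with $m_t$ in place of $m_{t-1}$. If coordinate $j$ changes, then $m_{t,j}=p_{t,j}<m_{t-1,j}$, and both the old and the new flattened function have the same value and derivative as $H_{g_j}$ at $p_{t,j}$. Thus $\tilde F_t$ and $F_t$ have the same value and gradient at $p_t$. Since $\tilde F_t+c_tN$ is convex,

$$\tilde F_t(q)\ge\Phi_t+c_tD(q,p_t).$$

Put $n=T-t+1$ and $\delta=c_t-c_{t+1}$. Then $2/\sqrt n\le\delta\le4$, so $c_t-2\delta\ge4\sqrt n+2$. Note that $\langle p_t,z_t\rangle=0$ and $z_{t,j}\ge-1$. Lemma 9 with $a=4\sqrt n$ gives, for every $q\in\Delta$,

$$\begin{aligned}F_{t+1}(q)&=\tilde F_t(q)+\langle q-p_t,z_t\rangle+\delta N(q)\\&\ge\Phi_t+\frac\delta2N(p_t)+\langle q-p_t,z_t\rangle+(c_t-2\delta)D(q,p_t)\\&\ge\Phi_t+Z_t,\end{aligned}$$

where

$$Z_t=\frac1{\sqrt n}\Big(N(p_t)-\frac12\sum_jp_{t,j}^{3/2}z_{t,j}^2\Big).$$

Given everything before the draw of $i_t$, the mean of $z_{t,j}^2$ is at most $(1-p_{t,j})/p_{t,j}$. Moreover,

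$$\sum_j\sqrt{p_{t,j}}\,(1-p_{t,j})\le2\sum_j\sqrt{p_{t,j}}\,(1-\sqrt{p_{t,j}})=2N(p_t).$$

So $Z_t$ is integrable and $\mathbb EZ_t\ge0$. Summing over $t$,

$$-V+\sum_tZ_t\le\Phi_{T+1}\le F_{T+1}(e_i)=\sum_tz_{t,i}-g_i(\rho_i).$$

Since $g_i(\rho_i)\ge g_i(1)$, this shows that $g_i(\rho_i)$ is integrable. Taking expectations and using $\mathbb Ez_{t,i}=\mathbb E[\ell_{t,i}-\ell_{t,i_t}]$ proves the first claim.

Base algorithm $i$ undergoes an importance-weighted run with probabilities $p_{t,i}$. Adding its stability bound proves the second claim. ∎

### A.3 Proof of Theorem 4

Part (a) is Theorem 3 with the rebates (3), since $N\le\sqrt M$. The final statement follows from (a) and (b) because $\mathrm{val}(s\mathcal S)=s\,\mathrm{val}(\mathcal S)$.

For (b), write $s=s_T$. By continuity, it suffices to prove the lower bound $\sum_jH_{g_j}(q_j)$ for each $q\in\Delta$ with positive rational entries. Fix an integer $n$ such that every $k_j=nq_j$ is an integer. We let $T\to\infty$ first and $n\to\infty$ afterwards. Let $\bar R$ be the largest $R$ in $\mathcal S$. The decision spaces are $\Theta_j=\{j\}\times[T^2]$, and $\Theta$ is their union.

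For $1\le k\le k_j$, choose a triple $(\alpha_{jk},R_{jk},B_{jk})\in\mathcal S_j$ that attains the maximum defining $g_j(n/(k+1))$. Define

$$A_{jk}(u)=(1-n^{-2})R_{jk}\,(u+1/n)^{-\alpha_{jk}},\qquad d_{jk}=-\frac{A_{jk}'(k/n)}{n-k+1}.$$

On $[0,1]$, the function $A_{jk}$ is convex and takes values in $[0,n\bar R]$. It also satisfies

$$A_{jk}(k/n)-B_{jk}\ge g_j\Big(\frac n{k+1}\Big)-\frac{\bar R}n.\tag{4}$$

**The gambler's ruin game.** Player $j$ starts with $k_j$ chips. At each step, the two lowest-numbered players who still have chips bet one chip on a fair coin. Almost surely one player $I$ eventually holds all $n$ chips. Each fortune is a bounded martingale with steps in $\{-1,0,1\}$.

For $1\le k\le k_j$, say that *record* $(j,k)$ occurs when the fortune of $j$ first equals $k$. List the records in order of occurrence, with the $M$ initial ones ordered by index. There are at most $n$ records. Let $(I,k^*)$ be the last record of the winner. Optional stopping gives three facts:

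- Record $(j,k)$ occurs with probability $(n-k_j)/(n-k)$.
- Given the game up to that record, $I=j$ with probability $k/n$.
- Given the game up to that record, $(I,k^*)=(j,k)$ with probability $1/(n-k+1)$. This is the probability of reaching $n$ before $k-1$.

**The environments.** An environment is determined by an outcome of the game and a decision $\theta^*\in\Theta_I$. Let $w=\lfloor T/(n+1)\rfloor$. Starting from round $1$, assign consecutive blocks of $w$ rounds to the records, in order. Let $P_{jk}$ be the fraction of rounds in the block of $(j,k)$ whose executed decision lies in $\Theta_j$. All losses equal $1/2$, with two exceptions:

- In the block of $(j,k)$, every decision in $\Theta_j$ has loss $1/2+s\,d_{jk}/w$.
- In the last $w$ rounds of the horizon, $\theta^*$ has loss $1/2-sA_{Ik^*}(P_{Ik^*})/w$.

Since $s=o(T)$, all losses lie in $[0,1]$ for large $T$.

**Stability.** Fix such an environment, and drop the subscript $Ik^*$. We claim that for large $T$, every algorithm with decision space $\Theta_I$ is $(\alpha,sR)$-stable.

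In an importance-weighted run, its regret is at most $s\,\mathbb EA(P)$. The count $wP$ is at least the number of its proposals that are executed in the block of $(I,k^*)$. By the Azuma–Hoeffding inequality, except with probability $e^{-2w/n^2}$, this number is at least

$$\sum_{t\in\text{block}}p_t-\frac wn\ \ge\ \frac w\rho-\frac wn.$$

In that case $P+1/n\ge1/\rho$. Therefore

$$\mathbb EA(P)\le(1-n^{-2})R\big(\mathbb E\rho^\alpha+ne^{-2w/n^2}\big).$$

Since $\rho\ge1$, this is at most $R\,\mathbb E\rho^\alpha$ once $ne^{-2w/n^2}\le n^{-2}$, which proves the claim.

**Regret.** Suppose a learner meets $s\mathcal S$ with $v$ added to every target. In each environment above, its expected regret to $\theta^*$ is then at most $sB_{Ik^*}+v$.

Draw the game at random, and draw $\theta^*$ uniformly from $\Theta_I$. Until the learner plays $\theta^*$ in the last $w$ rounds, its run agrees with the run in which those rounds have all losses $1/2$. So it plays $\theta^*$ there with probability at most $T/T^2$. Averaging gives

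$$\frac vs+\frac{n\bar R}T\ge\mathbb E\sum_{\text{records }(j,k)}\Big[d_{jk}\big(P_{jk}-\mathbf 1\{I=j\}\big)+\mathbf 1\{(I,k^*)=(j,k)\}\big(A_{jk}(P_{jk})-B_{jk}\big)\Big].$$

Condition on the learner's random bits and on the game up to record $(j,k)$. These determine $P_{jk}$, and they are independent of the later coin flips. The conditional mean of the bracket is therefore

$$\frac{A_{jk}(P_{jk})-A_{jk}'(k/n)(P_{jk}-k/n)-B_{jk}}{n-k+1}\ \ge\ \frac{A_{jk}(k/n)-B_{jk}}{n-k+1},$$

where the inequality is convexity. The probability that $(I,k^*)=(j,k)$ is

$$\mu_{jk}=\frac{n-k_j}{(n-k)(n-k+1)}=(1-q_j)\int_{(k-1)/n}^{k/n}\frac{du}{(1-u)^2},$$

and these probabilities sum to one. Using (4) and letting $T\to\infty$, we obtain

$$\begin{aligned}\liminf_{T\to\infty}\frac{\mathrm{exc}_T(s\mathcal S)}s&\ge\sum_{j,k}\mu_{jk}\,g_j\Big(\frac n{k+1}\Big)-\frac{\bar R}n\\&=\sum_j(1-q_j)\int_0^{q_j}g_j\Big(\frac n{\lceil nu\rceil+1}\Big)\frac{du}{(1-u)^2}-\frac{\bar R}n.\end{aligned}$$

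The value of $g_j$ in the integrand lies between $g_j(1)$ and $g_j(1/u)$, and it tends to $g_j(1/u)$ as $n\to\infty$. By dominated convergence, the right side tends to $\sum_jH_{g_j}(q_j)$. ∎

### A.4 Proof of Corollary 5

Let $\varphi_j(\rho)=R_j\rho^{\alpha_j}$. Integration by parts gives

$$G_{\varphi_j}(m)=\alpha_jR_j\int_0^m\frac{u^{-\alpha_j}}{1-u}\,du.\tag{5}$$

Bound each $H_{\varphi_j}$ by its tangent at $q_j$. For every $q'\in\Delta$,

$$\sum_jH_{\varphi_j}(q_j')\le\sum_j\big[q_j'\,\varphi_j(1/q_j)+(1-q_j')G_{\varphi_j}(q_j)\big]=\sum_iq_i'S_i(q),$$

with equality at $q'=q$. So the targets $S_i(q)$ give $\mathrm{val}=0$. The targets $(1-\varepsilon)S_i(q)$ give $\mathrm{val}\ge\varepsilon\sum_iq_iS_i(q)>0$. Now apply Theorem 4. ∎

### A.5 Proof of Theorem 6(a)

Regret never exceeds $T$. We therefore discard all triples with $B\ge T$, and all base algorithms that have no triple left. If only one base algorithm remains, we run it alone, and its regret is at most $R\le B$. So assume at least two remain.

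Affordability gives $R\le B$ for every triple, so $\psi_j\le1$. For any fixed $i$ it also gives $\sum_{j\ne i}T\psi_j(T)<T$. Hence the numbers $\gamma_j=\psi_j(T)/4$ sum to at most $1/2$.

**The rebates.** Let $\sigma(y)=\min\{1,\max\{0,y-2\}\}$, and define

$$h_j(\rho)=12\sum_{x\in X}x\,\sigma\big(\rho\,\psi_j(x)\big),\qquad b_i=7\beta_i+12\sum_{j\ne i}\tau_j,\qquad g_j=h_j-b_j.$$

The sum defining $h_j$ has finitely many nonzero terms, and $h_j(2)=0$. The term of $h_j(1/u)$ indexed by $x$ vanishes unless $u<\psi_j(x)/2$. Consequently

$$G_{h_j}(1/2)\le12\sum_xx\,\frac{\psi_j(x)/2}{1-\psi_j(x)/2}\le12\sum_xx\,\psi_j(x).$$

For $q\in\Delta$ we also have

$$(4\sqrt T+10)(\sqrt{q_j}-q_j)\le14\sqrt{Tq_j(1-q_j)}\le7q_j\beta_j+7(1-q_j)T/\beta_j.$$

Bounding $H_{h_j}$ by its tangent at $1/2$ now gives

$$\sum_jH_{h_j}(q_j)+(4\sqrt T+10)N(q)\le\sum_j\big[7q_j\beta_j+12(1-q_j)\tau_j\big]=\sum_iq_ib_i.$$

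So the rebates $g_j$ have $V\le0$.

**The master.** In each round, with probability $\gamma_j$ we follow base algorithm $j$ and give Ratchet the zero loss vector. With the remaining probability we follow Ratchet's choice. Base algorithm $j$ is thus followed with probability

$$\bar p_{t,j}=\Big(1-\sum_k\gamma_k\Big)p_{t,j}+\gamma_j,$$

and its feedback is weighted by this probability. Apply Theorem 3 to the loss vectors given to Ratchet, and charge at most $1$ for each exploration round that follows some $j\ne i$. Since $T\gamma_j\le\tau_j/4$,

$$\mathbb E\Big[\sum_tf_t(\theta_t)-f_t(\theta_t^i)\Big]\le b_i-\mathbb Eh_i(\rho_i)+\frac14\sum_{j\ne i}\tau_j.\tag{6}$$

**The base regret.** Fix $(\alpha,R,B)\in\mathcal S_i$, and let $\bar\rho_i=\max_t1/\bar p_{t,i}$. We claim that

$$R\bar\rho_i^\alpha\le12B+h_i(\rho_i).\tag{7}$$

This is clear if $R=0$. Otherwise put $y=R\rho_i^\alpha$. We have $\bar\rho_i\le2\rho_i$ and $\bar\rho_i\le1/\gamma_i\le4(T/R)^{1/\alpha}$. Hence $R\bar\rho_i^\alpha\le\min\{2y,4T\}$.

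Let $x$ be the largest element of $X$ with $x\le y/3$. Either $x=T$ or $x>y/6$, so $\min\{2y,4T\}\le12x$. If $x\le B$, then (7) follows. If $x>B$, then $\rho_i\psi_i(x)\ge(y/x)^{1/\alpha}\ge3$. In that case $h_i(\rho_i)\ge12x$, and (7) follows again.

If base algorithm $i$ is $(\alpha,R)$-stable, then (6), (7) and affordability give

$$\mathrm{Reg}_i\le7\beta_i+\frac{49}4\sum_{j\ne i}\tau_j+12B\le32B.\qquad∎$$

### A.6 Proof of Theorem 6(b)

Call a triple *active* if $300B<T$, and call an index $j$ active if $300\beta_j<T$. Let $\psi_j'$ and $\tau_j'$ refer to the specification with targets $300B$. We must show that every active triple in $\mathcal S_i$ satisfies $R+\sum_{j\ne i}\tau_j'\le300B$. We may assume $T>300$.

Again let $\Theta_j=\{j\}\times[T^2]$, and let $\Theta$ be their union. Base algorithm $j$ starts from a uniformly random decision in $\Theta_j$, and it draws a new one after each nonzero feedback. If all decisions in $\Theta_j$ always have equal losses, this algorithm is stable for all parameters. The learner must then have $\mathrm{Reg}_j\le\beta_j$. Every environment below is oblivious.

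**Step 1: every active triple has $R\le2B$.** Let the triple belong to $\mathcal S_i$. Give one decision $\theta^*\in\Theta_i$ the loss $1-\min\{R,T\}/T$ in each round, and give all other decisions loss $1$. Base algorithm $i$ has regret at most $R$ in every run, so it is $(\alpha,R)$-stable.

If $\theta^*$ is uniformly random, the learner ever plays it with probability at most $1/T$. Hence $B\ge\min\{R,T\}/2$. Since $2B<T$, we get $R\le2B$.

**Step 2: for every $i$, $\ \sum_{j\ne i}\sum_{x\in X}x\,\psi_j'(x)\le256\beta_i$.** We hide a set of good decisions, as in bandits with many best arms (Zhu and Nowak, 2020), in a separate time window for each scale $x$.

The reference environment has loss $7/8$ on $\Theta_i$ and loss $1$ elsewhere. Let $W_x$ be the set of rounds in $(x/16,x/8]$. These windows are disjoint for $x\in X$. Let $n_{jx}$ be the expected number of rounds of $W_x$ in which the learner plays in $\Theta_j$, in the reference environment. Then

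$$\frac18\sum_{j\ne i}\sum_{x\in X}n_{jx}\le\beta_i.\tag{8}$$

Fix $j\ne i$, $x\in X$, and $(\alpha,R,B)\in\mathcal S_j$ with $300B<x$. Put $w=x/8$, so that $w>37$, and define $\lambda$ by

$$1/\lambda=\max\{1,\ w(R/x)^{1/\alpha}\}.$$

Step 1 gives $R<x$, so $1/\lambda\le T$. Choose a set $U\subseteq\Theta_j$ of size $\lceil\lambda T^2\rceil\le2\lambda T^2$. Modify the reference environment by giving $U$ loss $0$ during $W_x$, and by giving every decision loss $1$ after $W_x$.

We first show that base algorithm $j$ is $(\alpha,R)$-stable in the modified environment. If $\lambda=1$, its regret is zero, so assume $\lambda<1$. Call a round of $W_x$ *bad* if the proposal lies outside $U$, and let $Y\le w$ count the bad rounds. The regret is at most $\mathbb EY$.

Once the algorithm proposes a decision in $U$ during $W_x$, it keeps that decision until the window ends. In a bad round, it receives nonzero feedback and redraws into $U$ with conditional probability at least $\lambda p_t$. Let $Y_k$ count the bad rounds with $2^k\le1/p_t<2^{k+1}$. Each of these is the last bad round with conditional probability at least $\lambda2^{-k-1}$. Hence

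$$\mathbb EY_k\le\Pr(Y_k\ge1)\frac{2^{k+1}}\lambda\le\Pr(\rho\ge2^k)\frac{2^{k+1}}\lambda.$$

We also have $Y\le\sum_{k\ge0:\,2^k\le\lambda w}Y_k+w\mathbf 1\{\rho>\lambda w\}$. Therefore

$$\begin{aligned}\mathbb EY&\le\frac4\lambda\,\mathbb E\min\{\rho,\lambda w\}+w\Pr(\rho>\lambda w)\\&\le5\,\mathbb E\min\{\rho/\lambda,\,w\}\le5w^{1-\alpha}\lambda^{-\alpha}\,\mathbb E\rho^\alpha=\tfrac58R\,\mathbb E\rho^\alpha.\end{aligned}$$

This proves stability for every $U$. So the learner's regret to a decision in $U$ is at most $B$.

Now choose $U$ uniformly at random. Up to the end of $W_x$, the learner's runs in the two environments agree until it plays in $U$ during $W_x$. This happens with probability at most $2\lambda n_{jx}$. Against a decision in $U$, each round before the window contributes regret at least $-1/8$, and each later round contributes at least $0$. If $n_{jx}\le1/(4\lambda)$, the average regret is therefore at least

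$$\frac12\cdot\frac78\Big(\frac w2-1\Big)-\frac w{16}=\frac{5w}{32}-\frac7{16}>\frac w8>B,$$

which is a contradiction. So $n_{jx}>1/(4\lambda)\ge x(R/x)^{1/\alpha}/32$. Taking the supremum over triples gives $n_{jx}\ge x\psi_j'(x)/32$, and (8) completes the step.

**Step 3: for every active $i$, $\ \sum_{\text{active }j\ne i}T/\beta_j\le256\beta_i$.** This is the argument of Lattimore (2015), with Bernoulli losses. In each round, all decisions in $\Theta_j$ share one Bernoulli loss, drawn independently across rounds and indices.

Let $a$ be an active index with the smallest $\beta_a$. For each active $j\ne a$, put $\varepsilon_j=4\beta_j/T<1/4$. Environment $0$ gives each such $j$ mean $1/2+\varepsilon_j$, and gives every other index mean $1/2$. Environment $j$ differs only in giving $j$ mean $1/2-\varepsilon_j$. Let $T_j$ count the plays in $\Theta_j$.

The regret guarantees imply

$$\mathbb E_0T_j\le\beta_a/\varepsilon_j\le T/4,\qquad\mathbb E_jT_j\ge T-\beta_j/\varepsilon_j=3T/4.$$

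So the laws of the two runs have total variation distance at least $1/2$. By Pinsker's inequality and the chain rule,

$$\frac12\le\mathbb E_0T_j\cdot\mathrm{kl}\big(\tfrac12+\varepsilon_j,\tfrac12-\varepsilon_j\big)\le16\,\varepsilon_j^2\,\mathbb E_0T_j.$$

It follows that

$$\beta_a\ge\sum_{\text{active }j\ne a}\varepsilon_j\,\mathbb E_0T_j\ge\sum_{\text{active }j\ne a}\frac T{128\beta_j}.$$

This settles the case $i=a$. For an active $i\ne a$, it also gives $T/\beta_a\le128\beta_i$. Adding the two bounds and using $\beta_a\le\beta_i$ completes the step.

For an active triple in $\mathcal S_i$, the three steps together give

$$R+\sum_{j\ne i}\tau_j'\le2B+256B+\frac{256}{300}B\le300B.\qquad∎$$

## Appendix B. Omitted Details for Section 5

**Proof of Corollary 7.** (a) Let $\varphi_j(\rho)=R_j\rho^\alpha$. By Lemma 2 and (5),

$$H_{\varphi_j}(q)=R_jq^{1-\alpha}+\alpha R_j\int_0^q\frac{1-q}{1-u}\,u^{-\alpha}du\le\frac{R_jq^{1-\alpha}}{1-\alpha}.$$

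The upper bound follows from Hölder's inequality and Theorem 3 with $g_j=\varphi_j$.

Conversely, suppose a target $B$ with $300B<T$ can be met. Take $x\in X\cap(300B,600B]$. Theorem 6(b) gives

$$R_1\le x,\qquad\sum_{j\ne1}(R_j/x)^{1/\alpha}\le1,\qquad(300B)^2\ge(M-1)T.$$

Hence $(\sum_jR_j^{1/\alpha})^\alpha\le2x=O(B)$ and $\sqrt{MT}=O(B)$.

(b) Apply Corollary 5 with uniform $q$, using $\frac12\int_0^m\frac{u^{-1/2}}{1-u}\,du=\operatorname{artanh}\sqrt m$.

(c) For $B<T$, exactly $\lceil\log_2(T/B)\rceil$ elements of $X$ exceed $B$, and each contributes $R$ to the toll. Affordability becomes

$$B\ge R+(M-1)\big(T/B+R\lceil\log_2(T/B)\rceil\big).$$

Up to constants, this says that $B\gtrsim\sqrt{MT}$ and $B\gtrsim MR(1+\ln(T/B))$. The second condition is equivalent, up to constants, to $B\gtrsim MR\ln(2+T/(MR))$. Apply both parts of Theorem 6. ∎

**Proof of Corollary 8.** (a) For $\alpha<1$ and $R\ge0$, let $r=R^{1/(1-\alpha)}\eta^{\alpha/(1-\alpha)}$. For $\alpha=1$ and $R\le1/\eta$, let $r=0$. Let every $\mathcal S_j$ consist of all the resulting triples $(\alpha,R,\beta+r)$.

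In both cases $R\le r+1/\eta$, and $x(R/x)^{1/\alpha}\le1/\eta$ for every $x>r$. At most $\log_2(2T)$ elements of $X$ exceed $\beta$, so $\tau_j\le T/\beta+\log_2(2T)/\eta$. Since $MT/\beta\le\sqrt{MT}$,

$$R+\sum_{j\ne i}\tau_j\le r+\sqrt{MT}+\frac{M\log_2(2T)}\eta=\beta+r.$$

The specification is affordable, and Theorem 6(a) applies.

(b) The triples are $(1/2,R,\beta R^2/T)$ for $R\ge\sqrt T$. If $\beta\ge T$, they are met trivially. If $\beta<T$, then $x\psi_j(x)=T/\beta$ for every $x>\beta$, and $\psi_j(x)=0$ otherwise. Affordability at $R=\sqrt T$ reads

$$\beta\ge\sqrt T+(M-1)\frac T\beta\big(1+\lceil\log_2(T/\beta)\rceil\big).$$

This implies the condition for all larger $R$, because $\beta R^2/T-R$ is then increasing on $R\ge\sqrt T$. With $y=T/\beta$, the condition is $y^2(1+\ln y)\lesssim T/M$, up to constants. Its threshold is $\beta=\Theta\big(\sqrt{MT\ln(2+T/M)}\big)$. Apply both parts of Theorem 6. ∎
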